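# A general extending and constraining procedure with hard thresholding for linear iterative methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extending and constraining procedure of Nicola, Petra, Popa and Schnörr converges when the constraining function is nonexpansive and idempotent and its image contains a least-squares solution. These assumptions exclude hard thresholding, which the same authors used in their experiments. Keeping their assumptions on the linear method, we study the procedure with a thresholding step added. First, we show that their convergence theorem remains true for all sufficiently small thresholds, with one bound on the threshold for each bounded set of initial approximations. Our main result concerns thresholds of any size, when the constraining function is the projection onto a polyhedron. For every threshold outside a set of Hausdorff dimension zero and every initial approximation, the iterates converge R-linearly to a periodic orbit. This needs no rank, symmetry, restricted isometry or feasibility assumption. In particular, it covers underdetermined problems, for which the iteration is in general not a piecewise contraction. For Cimmino's method with box constraints the period is at most two. For Kaczmarz's method, every period and uncountably many exceptional thresholds can occur.

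**Keywords:** algebraic reconstruction techniques; inconsistent least-squares problems; constraining strategies; hard thresholding; asymptotic periodicity

**AMS Subject Classifications:** 65F10; 65F20; 47H09

## 1. Introduction

Tomographic reconstruction from few projections leads to linear systems which are underdetermined and, because of noise, often inconsistent. Given an $m\times n$ matrix $A$ and $b\in\mathbb R^m$, one therefore looks for a point of the set

$$\mathrm{LSS}(A;b)=\operatorname*{argmin}_{x\in\mathbb R^n}\|Ax-b\| \tag{1}$$

which agrees with prior information on the image. Here $\|\cdot\|$ is the Euclidean norm. We write $\mathcal N$ and $\mathcal R$ for null space and range, and $P_X$ for the projection onto a closed convex set $X$.

Nicola, Petra, Popa and Schnörr [22] considered iterations $x^{k+1}=Tx^k+Rb$ with

$$\mathrm{Id}-T=RA,\qquad \mathcal R(R)\subset\mathcal R(A^{\mathrm T}),\qquad \kappa:=\|TP_{\mathcal R(A^{\mathrm T})}\|<1. \tag{2}$$

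These conditions are equivalent to their assumptions (8)–(12). They hold for Kaczmarz's method [28] and, if $\operatorname{rank}A\ge2$, for Cimmino's method [22]. Inconsistency is treated by a matrix $U$ such that

$$Uy=y\ \ \text{on }\mathcal N(A^{\mathrm T}),\qquad U\mathcal R(A)\subset\mathcal R(A),\qquad \|UP_{\mathcal R(A)}\|<1. \tag{3}$$

Prior information enters through a constraining function $C:\mathbb R^n\to\mathbb R^n$ with

$$\|Cx-Cy\|\le\|x-y\|,\qquad C\circ C=C. \tag{4}$$

We put $\Omega=\mathrm{Im}(C)$ and $\mathcal V=\Omega\cap\mathrm{LSS}(A;b)$. For $\alpha\ge0$, the hard thresholding operator $H_\alpha$ replaces by zero each component of modulus less than $\alpha$ and leaves the others unchanged.

**Algorithm 1** (thresholded constrained extended ART).
*Initialization:* $x^0\in\mathbb R^n$, $y^0=b$.
*Iterative step:*

$$y^{k+1}=Uy^k,\qquad b^{k+1}=b-y^{k+1},\qquad x^{k+1}=H_\alpha\big(C[Tx^k+Rb^{k+1}]\big). \tag{5}$$

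The main theorem of [22], Theorem 2.11 there, builds on [16, 25]. It states that for $\alpha=0$ and $\mathcal V\ne\emptyset$ the iterates converge to a point of $\mathcal V$. The experiments in [22] also combine a box constraint with a positive threshold, a case which that theorem does not cover.

Later work treats families of strictly nonexpansive constraining functions [7, 24] and proves linear convergence of block methods under consistent polyhedral constraints [21]. None of these results admits a discontinuous constraining function. For thresholded gradient methods with short steps, convergence follows from the decrease of an objective function [3, 5], but (2) provides no such function. Other results for sparsity constraints and for unions of nonexpansive maps are local [9, 27], or require a restricted isometry property [12] or a coercive Lyapunov function [1].

Our main result is closest to the theory of piecewise contractions. Typical asymptotic periodicity was proved for classes of such maps on an interval in [23] and in higher dimensions in [10, 14]. For contracted rotations, the exceptional parameters form a set of Hausdorff dimension zero [17]. These results require each branch to be a strict contraction. This fails here when $\mathcal N(A)\neq\{0\}$: already for $C=\mathrm{Id}$, the branch which deletes no component has a whole affine space of fixed points. Chazelle [8] treats a different noncontracting class, given by stochastic matrices, after perturbing the model.

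Under assumptions (2)–(4) we prove the following.

(i) If $\mathcal V\ne\emptyset$, Algorithm 1 converges to a point of $\mathcal V\cap\mathrm{Im}(H_\alpha)$ for $0\le\alpha\le\alpha_0$, where $\alpha_0>0$ depends on a bound for $\|x^0\|$. If $C$ is the projection onto a polyhedron, $\alpha_0$ is independent of $x^0$ and the convergence is R-linear (Theorem 2.5).

(ii) If $C$ is the projection onto a nonempty polyhedron, then for every $\alpha>0$ outside a set of Hausdorff dimension zero, and every $x^0$, the iterates converge R-linearly to a periodic orbit. Here $\mathcal V$ may be empty and $A$ may have any rank (Theorem 3.3).

Section 2 contains the preliminary lemmas and the proof of (i), and Section 3 proves (ii). In Section 4 we apply the results to Cimmino's method, and we use Kaczmarz's method to show that neither the periodic orbits nor the exceptional set can be removed from (ii).

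## 2. The general procedure with small thresholds

Assumptions (2)–(4) are in force throughout. Put

$$c=RP_{\mathcal R(A)}b,\qquad Lx=Tx+c,\qquad e^k=-RU^{k+1}P_{\mathcal R(A)}b,\qquad \Phi_\alpha=H_\alpha\circ C\circ L .$$

By (3), $\|e^k\|$ decays geometrically, and (5) becomes

$$u^k=C(Lx^k+e^k),\qquad Z_k=\{i:|u_i^k|<\alpha\},\qquad x^{k+1}=Q_{Z_k}u^k, \tag{6}$$

where $Q_Z$ sets the components in $Z$ to zero. By (2), $T$ is the identity on $\mathcal N(A)$ and leaves $\mathcal R(A^{\mathrm T})$ invariant. Hence, for $z\in\mathrm{LSS}:=\mathrm{LSS}(A;b)$,

$$\|Lx-z\|^2\le\|x-z\|^2-(1-\kappa^2)\operatorname{dist}(x,\mathrm{LSS})^2,\qquad \|Lx-x\|\le2\operatorname{dist}(x,\mathrm{LSS}). \tag{7}$$

A map $G$ is *averaged* if there is $\nu>0$ such that, for all $x,y$,

$$\|Gx-Gy\|^2+\nu\|(x-y)-(Gx-Gy)\|^2\le\|x-y\|^2. \tag{8}$$

Projections onto closed convex sets are averaged, and so are compositions of averaged maps [4]. By (7), $L$ is averaged.

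By the *polyhedral case* we mean that $C=P_\Omega$, where

$$\Omega=\{x:\langle a_i,x\rangle\le\beta_i,\ n<i\le N\}\ne\emptyset,\qquad\|a_i\|=1.$$

This includes $\Omega=\mathbb R^n$ and all boxes. Let $a_1,\dots,a_n$ be the canonical basis. For $J\subset\{1,\dots,N\}$, let $Q_J$ be the orthogonal projector onto $\{a_i:i\in J\}^\perp$, which agrees with (6). Let $\mathcal B$ be the finite set consisting of $T$ and all the $Q_J$. Every $B\in\mathcal B$ satisfies

$$Bd\neq d\ \Rightarrow\ \|Bd\|<\|d\|,\qquad \mathcal R(\mathrm{Id}-B)\subset(\operatorname{Fix}B)^\perp. \tag{9}$$

For $I\subset\{1,\dots,N\}$, let $C_I$ be the projection onto the polyhedron defined only by the inequalities with $i\in I$, $i>n$. This map is continuous and piecewise affine. Its finitely many pieces have the form $Q_Jx+q_J$, with $J\subset I$ and $q_J\perp\operatorname{Fix}Q_J$. Following the line segment from $x'$ to $x$, we obtain

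$$C_Ix-C_Ix'=B(x-x')\quad\text{for some }B\in\operatorname{conv}\{Q_J:J\subset I\}. \tag{10}$$

Subsets of $\{1,\dots,n\}$ will be called *letters*, and sequences of letters *words*. An *$I$-orbit* of a prescribed word $Z_0Z_1\cdots$ is a sequence satisfying

$$\zeta^k=C_I(L\xi^k),\qquad \xi^{k+1}=Q_{Z_k}\zeta^k. \tag{11}$$

The next three lemmas concern the polyhedral case. The first is in the spirit of Amemiya and Ando [2], and the second adapts Meshulam's boundedness theorem [20].

**Lemma 2.1.** *For each $\varepsilon>0$ there is $\lambda(\varepsilon)\in(0,1)$ such that, for every finite product $W$ of matrices from $\operatorname{conv}\mathcal B$ and every $d$,*

$$\|Wd\|\ge\lambda(\varepsilon)\|d\|\ \Longrightarrow\ \|Wd-d\|\le\varepsilon\|d\|.$$

*Proof.* Suppose not. All these products have norm at most one, so compactness gives a unit vector $z$ and products $W_\nu$ with $\|W_\nu z\|\to1$ and $\|W_\nu z-z\|\ge\varepsilon/2$. By (9) there is $\sigma>0$ such that $\|Bd\|\le\|d\|-\sigma$ whenever $B\in\mathcal B$, $Bz\ne z$ and $\|d-z\|\le\sigma$. Put

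$$\psi(d)=\|d-z\|+\tfrac2\sigma\|d\|.$$

Let $\|d\|\le1$ and $\|d-z\|\le\sigma$. Then $\psi(Bd)\le\psi(d)$ for all $B\in\mathcal B$. Indeed, if $Bz=z$, neither term increases. Otherwise the first term is at most $2$ and the second drops by at least $2$. By convexity the inequality holds for $B\in\operatorname{conv}\mathcal B$.

Take $\nu$ so large that $\frac2\sigma(1-\|W_\nu z\|)\le\sigma$. Let $z=d_0,d_1,\dots,d_t=W_\nu z$ be the vectors obtained by applying the factors successively. Induction gives $\psi(d_j)\le\psi(z)$, that is,

$$\|d_j-z\|\le\tfrac2\sigma(1-\|d_j\|)\le\tfrac2\sigma(1-\|W_\nu z\|)\le\sigma .$$

Thus $W_\nu z\to z$, a contradiction. ∎

**Lemma 2.2.** *There is a constant $D$ such that, for every $I$, every word and all vectors $e^k$, the recursion $x^{k+1}=Q_{Z_k}C_I(Lx^k+e^k)$ gives $\|x^k\|\le\|x^0\|+D+\sum_{j<k}\|e^j\|$.*

*Proof.* By nonexpansiveness we may assume that all $e^k=0$. Then $x^k=f(x^0)$, where $f$ is a composition of maps from a fixed finite family of affine maps $Bx+q$, with $B\in\mathcal B$ and $q\perp\operatorname{Fix}B$. It suffices to bound $\|f(0)\|$. We use induction on the size of the subfamily $\mathcal F$ from which the factors are taken, the empty family being trivial.

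Let $Y$ be the orthogonal complement of the common fixed space of the linear parts $B$ of the members of $\mathcal F$. By (9), all members of $\mathcal F$ map $Y$ into itself. There is $\gamma>0$ with $\max_B\|Bd-d\|\ge\gamma\|d\|$ on $Y$. Put $\lambda=\lambda(\gamma/3)$.

Let $W$ be the linear part of a composition which uses every member of $\mathcal F$. If $d\in Y$ and $\|Wd\|\ge\lambda\|d\|$, then by Lemma 2.1 all intermediate vectors are within $\gamma\|d\|/3$ of $d$. Hence $\|Bd-d\|\le2\gamma\|d\|/3$ for each $B$, and $d=0$. Thus $W$ has norm at most $\lambda$ on $Y$.

Cut $f$ into consecutive shortest blocks which use every member of $\mathcal F$, and a remainder which does not. By the induction hypothesis, each piece maps $0$ to a vector of $Y$ of norm at most a constant $D'$. Therefore $\|f(0)\|\le D'+D'/(1-\lambda)$. ∎

**Lemma 2.3.** *Fix $I$ and a word of length $p\ge1$, and let $G$ be the map $\xi^0\mapsto\xi^p$ defined by (11). Then $G^j\xi$ converges R-linearly to a fixed point of $G$, with constants which are uniform for $\xi$ in a bounded set. Also, every bounded sequence $(z^j)$ for which $\|z^{j+1}-Gz^j\|$ decays geometrically converges R-linearly to a fixed point of $G$.*

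*Proof.* The orbits of $G$ are uniformly bounded on bounded sets, by Lemma 2.2. A nonexpansive self-map of $\mathbb R^n$ with a bounded orbit has a fixed point [6], so $\operatorname{Fix}G\neq\emptyset$.

Robinson [26] proved that a multifunction whose graph is a finite union of polyhedra is locally upper Lipschitz. Applied to $(\mathrm{Id}-G)^{-1}$ at $0$, this gives $h$ such that

$$\operatorname{dist}(z,\operatorname{Fix}G)\le h\|z-Gz\|$$

whenever $\|z-Gz\|$ is small. After enlarging $h$, the inequality holds on any given bounded set. By (8), on that set $\operatorname{dist}(Gz,\operatorname{Fix}G)\le\theta\operatorname{dist}(z,\operatorname{Fix}G)$ for some $\theta<1$. So, in both assertions, the distance to $\operatorname{Fix}G$ decays geometrically. Since $\|z-Gz\|\le2\operatorname{dist}(z,\operatorname{Fix}G)$, so do the increments. ∎

We now return to a general $C$. Put $\mu(z)=\min\{|z_i|:z_i\ne0\}$, with $\mu(0)=\infty$. The following is a local convergence statement of the kind found in [9, 27].

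**Proposition 2.4.** *Let $z\in\mathcal V$. Suppose that $\alpha=0$, or that for some $k_0$*

$$\|x^{k_0}-z\|+\sum_{k\ge k_0}\|e^k\|+\alpha\le\mu(z). \tag{12}$$

*Then $Z_k$ is eventually constant and $x^k$ converges to a point of $\mathcal V\cap\mathrm{Im}(H_\alpha)$.*

*Proof.* We always have

$$\|u^k-z\|\le\|Lx^k-z\|+\|e^k\|\le\|x^k-z\|+\|e^k\|.$$

If $\alpha=0$ or $\|u^k-z\|\le\mu(z)-\alpha$, then $Q_{Z_k}z=z$, and so

$$\|x^{k+1}-z\|^2=\|u^k-z\|^2-\|u^k-x^{k+1}\|^2.$$

By induction this holds for all $k\ge k_0$ (take $k_0=0$ if $\alpha=0$). It follows that $\|x^k-z\|$, $\|u^k-z\|$ and $\|Lx^k-z\|$ converge to the same limit. Hence $u^k-x^{k+1}\to0$. By (7), also $\operatorname{dist}(x^k,\mathrm{LSS})\to0$ and $Lx^k-x^k\to0$.

Since $Cu^{k-1}=u^{k-1}$, we get $\|u^k-u^{k-1}\|\le\|Lx^k+e^k-u^{k-1}\|\to0$, and thus $x^{k+1}-x^k\to0$. If $\alpha>0$, a change of letter requires a step of length at least $\alpha$. If $\alpha=0$, all letters are empty. In both cases $Z_k=Z$ for large $k$.

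Any cluster point $z'$ belongs to $\mathcal V\cap\mathrm{Im}(H_\alpha)$ and satisfies $Q_Zz'=z'$. Therefore $\|x^{k+1}-z'\|\le\|x^k-z'\|+\|e^k\|$ for large $k$, and $x^k\to z'$. ∎

**Theorem 2.5.** *Assume (2)–(4) and $\mathcal V\ne\emptyset$.*

(i) *For each $\rho>0$ there is $\alpha_0>0$ such that, if $0\le\alpha\le\alpha_0$ and $\|x^0\|\le\rho$, Algorithm 1 converges to a point of $\mathcal V\cap\mathrm{Im}(H_\alpha)$ and $Z_k$ is eventually constant.*

(ii) *In the polyhedral case, $\alpha_0$ can be chosen independently of $\rho$, and the convergence is R-linear.*

*Proof.* (i) Otherwise the conclusion fails for sequences $(x_\nu^k)_k$ with thresholds $\alpha_\nu\to0$ and initial points $x^0_\nu\to x^0$. By Proposition 2.4, the sequence $(x^k)$ with threshold zero tends to some $z\in\mathcal V$. Choose $k_0$ with $\|x^{k_0}-z\|+\sum_{k\ge k_0}\|e^k\|<\mu(z)$. Since $\|H_\alpha u-u\|\le\sqrt n\,\alpha$,

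$$\|x_\nu^{k_0}-x^{k_0}\|\le\|x_\nu^0-x^0\|+k_0\sqrt n\,\alpha_\nu\to0 .$$

So (12) holds for large $\nu$, a contradiction.

(ii) We use Hoffman's theorem [13]: the distance to a nonempty polyhedron is at most a constant times the largest violation of its constraints. For $z=P_{\mathcal V}x$, (7) gives

$$\|CLx-z\|^2\le\operatorname{dist}(x,\mathcal V)^2-(1-\kappa^2)\operatorname{dist}(x,\mathrm{LSS})^2-\operatorname{dist}(Lx,\Omega)^2,$$

and $\operatorname{dist}(x,\Omega)\le\operatorname{dist}(Lx,\Omega)+2\operatorname{dist}(x,\mathrm{LSS})$. Hence there is $\theta<1$ with $\operatorname{dist}(CLx,\mathcal V)\le\theta\operatorname{dist}(x,\mathcal V)$ for all $x$. Consequently, for every $x^0$,

$$\limsup_k\operatorname{dist}(x^k,\mathcal V)\le\sqrt n\,\alpha/(1-\theta). \tag{13}$$

Put $\mathcal V_Z=\{z\in\mathcal V:Q_Zz=z\}$. There are $h,\sigma>0$ such that, for all $v\in\mathcal V$ and $Z\neq\emptyset$,

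$$\operatorname{dist}(v,\mathcal V_Z)\le h\max_{i\in Z}|v_i|\ \text{ if }\mathcal V_Z\ne\emptyset,\qquad \max_{i\in Z}|v_i|\ge\sigma\ \text{ if }\mathcal V_Z=\emptyset .$$

The second bound holds because a feasible linear programme which is bounded below attains its minimum.

Let $t_j=\sigma(2h+1)^{j-n}$ and $v\in\mathcal V$. One of the intervals $[t_j,t_{j+1})$, $0\le j\le n$, contains no $|v_i|$. For this $j$ put $Z=\{i:|v_i|<t_j\}$. Since $t_j\le\sigma$, there is $z\in\mathcal V_Z$ with $\|v-z\|\le ht_j$. Then

$$\mu(z)\ge t_{j+1}-ht_j=(h+1)t_j\ge\|v-z\|+t_0 .$$

Choose $\alpha_0>0$ with $\alpha_0\big(1+\sqrt n/(1-\theta)\big)<t_0$. By (13), for large $k_0$ the point $z$ associated with $v=P_{\mathcal V}x^{k_0}$ satisfies (12). Proposition 2.4 gives convergence, and Lemma 2.3 with $p=1$ gives the rate. ∎

*Remark 1.* The case $\alpha=0$ of (i) is [22, Theorem 2.11]. Suppose that $\Omega$ is a box and $\mathcal V=\{x^*\}$, as intended in the particle reconstruction problem of [22]. Then, for $0<\alpha\le\alpha_0$, the algorithm finds the support of $x^*$ in finitely many steps from every starting point. The value of $\alpha_0$ given by the proof can be very small.

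## 3. The general procedure with arbitrary thresholds

This section concerns the polyhedral case, and $\mathcal V$ may be empty. The idea is as follows. If the support never becomes periodic, components must come very close to the threshold, and the preceding supports then encode many digits of $\alpha$. Different parts of the iteration encode the same digits, so their joint description can be shortened. Repeating this saving on many scales gives a contradiction for most $\alpha$.

The null space causes the main difficulty. The iteration can follow one periodic pattern for an unbounded time without forgetting its initial point. We therefore measure time in changes of pattern, and we must separately control the information contained in the waiting times.

**Runs and codes.** A finite word is *$s$-periodic* if it has a period $p\le s$. It is *$s$-simple* if it is a concatenation of at most $s$ such words. For a given $s$, we cut a word into *runs* by repeatedly removing its longest $s$-periodic prefix. A run followed by the next letter is not $s$-periodic. Therefore

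$$s+1\text{ consecutive runs never form an }s\text{-simple word}. \tag{14}$$

Indeed, otherwise the first letters of two consecutive runs would lie in the same $s$-periodic piece.

Let $r>s$ be an integer. Consider a run of length $t$ and least period $p$, whose first $p$ letters form the word $\pi$.

- If $t<r^2$, its *$r$-code* is $(\pi,t)$, and we leave it unshortened.
- If $t\ge r^2$, its $r$-code is $(\pi,t\bmod p,*)$. We *shorten* it to its prefix of length $t'\in[r^2,r^2+p)$, where $t'\equiv t\pmod p$.

The $r$-code $w$ of a list of runs is the list of their codes. Together with $r$, it determines the shortened word and its division into shortened runs.

Given also $I$ and an integer $\rho$, a *model* of $w$ is an $I$-orbit (11) of the shortened word, with $\|\xi^0\|\le\rho$, such that within any $s+1$ consecutive runs

$$\begin{aligned}&\text{each }i\in I,\ i\le n,\text{ belongs to some }Z_k,\\ &\text{each }i\in I,\ i>n,\text{ satisfies }\langle a_i,\zeta^k\rangle\ge\beta_i-2^{-r}\text{ for some }k.\end{aligned} \tag{15}$$

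**Complexity.** We fix two functions of finite arguments. Neither depends on $\alpha$ or $x^0$.

- For each tuple $(I,s,\rho,r,w)$ which has a model, choose one, and put $\Gamma(I,s,\rho,r,w,k,i)=\lfloor2^r|\zeta_i^k|\rfloor$. For all other arguments put $\Gamma=0$.
- For rational $\xi^0$ and $\bar\alpha$, let $\Lambda(I,\xi^0,\bar\alpha,t)$ be the word of length $t$ generated by (11) with the rule $Z_k=\{i\in I:i\le n,\ |\zeta_i^k|<\bar\alpha\}$.

Let $K(w\mid v)$ be the Kolmogorov complexity relative to an oracle for $\Gamma$ and $\Lambda$. This is the length of a shortest binary program which produces $w$ from $v$ on a fixed universal machine that may query these two functions. For empty $v$ we write $K(w)$. Logarithms are to base two. We use the following standard facts, valid relative to any oracle [18, Chapter 2].

(K1) For each integer $t$, fewer than $2^t$ objects satisfy $K(w)<t$.

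(K2) Every fixed decoding procedure gives an upper bound for $K$, up to an additive constant. Several descriptions can be joined at an additional cost logarithmic in their lengths.

(K3) (Kolmogorov–Levin) $K(v,w)=K(v)+K(w\mid v)+O(\log(2+K(v,w)))$.

Put $[\alpha]_q=\lfloor2^q\alpha\rfloor$, so that $K([\alpha]_q)\le q+O(1)$. We call $\alpha>0$ *generic* if

$$\liminf_{q\to\infty}K([\alpha]_q)/q>0.$$

The next lemma is the easy half of the point-to-set principle of J. H. Lutz and N. Lutz [19].

**Lemma 3.1.** *The nongeneric thresholds form a set of Hausdorff dimension zero.*

*Proof.* Fix $\delta>0$. By (K1), at most $2^{\delta q+1}$ intervals $[j2^{-q},(j+1)2^{-q})$ satisfy $K(j)<\delta q$. Each nongeneric $\alpha$ lies in one of them for infinitely many $q$. Since $\sum_q2^{\delta q+1}2^{-2\delta q}<\infty$, the dimension is at most $2\delta$. ∎

Fix $\alpha>0$ and an integer $\rho$. An index $i$ is *active* at step $k$ of (6) if $i\in Z_k$, or if $i>n$ and $\langle a_i,u^k\rangle=\beta_i$. An *$(I,\eta)$-segment* is a finite sequence satisfying (6), with some threshold $\alpha'>0$ in place of $\alpha$ and with arbitrary vectors $e^k$, such that all active indices belong to $I$ and

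$$|\alpha'-\alpha|\le\eta,\qquad\sum_k\|e^k\|\le\eta,\qquad\|x^k\|\le\rho\ \text{ for all }k .$$

Deleting inactive constraints does not change a projection, so $u^k=C_I(Lx^k+e^k)$ along such a segment.

**Proposition 3.2.** *Let $\alpha$ be generic. For every $\rho$ and $I$ there are $s$ and $\eta>0$ such that the word of every $(I,\eta)$-segment is $s$-simple.*

*Proof.* The assertion is trivial for $I=\emptyset$. Fix $\rho$, and suppose that $I$ is a minimal set for which it fails. Choose $s$ and $\eta_0$ which work for all proper subsets of $I$, and form runs with this $s$. Fix $\delta>0$ such that $K([\alpha]_q)\ge\delta q$ for all large $q$.

Below, $r$ is always large, and in particular $4^{-r}\le\eta_0$. An *$r$-window* is a list of consecutive runs of an $(I,4^{-r})$-segment, not including its last run, together with the corresponding iterates. An $r'$-window is an $r$-window if $r'\ge r$. By (14) and the minimality of $I$,

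$$\text{every }i\in I\text{ is active within any }s+1\text{ consecutive runs of a window}. \tag{16}$$

A *$q$-hit* is a pair $(k,i)$ with $i\in I$, $i\le n$ and $\big||u_i^k|-\alpha\big|\le2^{-q}$. Implied constants will not depend on $r$, $q$ or the window.

*Step 1. In an $r$-window, every run of length at least $r^2$ contains an $r$-hit.*

Consider a run of length $t$ and least period $p$, and count time from its beginning. Its iterates differ by at most $4^{-r}$ from those of the $I$-orbit with the same letters and initial point. Apply Lemma 2.3 to the finitely many words of length at most $s$. This gives constants $D_1$ and $\theta\in(0,1)$ such that

$$\max\{\|x^{k'}-x^k\|,\|u^{k'}-u^k\|\}\le D_1\theta^k+2\cdot4^{-r} \tag{17}$$

for $0\le k\le k'\le t$ with $k'\equiv k\pmod p$. The run is maximal and is not the last one, so $Z_t\ne Z_{t-p}$. Thus $\alpha'$ lies between $|u_i^t|$ and $|u_i^{t-p}|$ for some $i\in I$. If $t\ge r^2$, then

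$$\big||u_i^{t-p}|-\alpha\big|\le D_1\theta^{r^2-s}+3\cdot4^{-r}\le2^{-r}.$$

*Step 2. For every $j\ge1$ there is an $r$-window of $j$ runs whose last run contains an $r$-hit.*

Suppose not. Then, in every $(I,4^{-r})$-segment, the part from the $j$th run to the last run but one has no $r$-hit. Cover the ball of radius $\rho$ by $h$ sets of diameter at most $2^{-r-1}$. If this part has more than $h$ steps, two of its first $h+1$ iterates, say $x^k$ and $x^{k+p}$, lie in the same set. By induction on $t$,

$$\|u^{k+t}-u^{k+p+t}\|\le2^{-r-1}+2\cdot4^{-r}\le2^{-r}\quad\text{and}\quad Z_{k+t}=Z_{k+p+t},$$

as long as both steps belong to this part. The equality of the letters follows from the absence of $r$-hits. Hence the word of every $(I,4^{-r})$-segment is $(s+j+h+1)$-simple, contrary to the choice of $I$.

*Step 3. Two upper bounds for the complexity.*

Let $w$ be the $r$-code of an $r$-window with $j\le r$ runs, of lengths $t_1,\dots,t_j$. Writing the code in self-delimiting form gives

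$$K(w)\le O(j)+2\sum_{t_\nu<r^2}\log t_\nu . \tag{18}$$

In particular $K(w)=O(r\log r)$, so the logarithmic terms in (K2) and (K3) will be $O(\log r)$.

If $1\le q\le r$ and the window has no $q$-hit, then

$$K(w)\le(n+1)q+O(\log r). \tag{19}$$

To see this, take dyadic approximations $\xi^0$ of its initial point and $\bar\alpha$ of $\alpha$, with errors at most $2^{-q-2}$. They can be described by $(n+1)q+O(\log r)$ bits. As long as the letters generated by $\Lambda$ agree with those of the window, we have $\|\zeta^k-u^k\|\le2^{-q-2}+4^{-r}\le2^{-q-1}$. The absence of $q$-hits then makes the next letters agree too. By Step 1, the window has fewer than $r^3$ steps, so its length costs $O(\log r)$ bits. These data determine its word, and hence its runs and its code.

*Step 4. A hit preceded by many runs determines the threshold.*

We claim that there is an integer $M\ge1$ with the following property. Call a window *$q$-marked* if it contains a $q$-hit after its first $Mq$ runs. If $w$ is the $r$-code of a $q$-marked $r$-window with at most $r$ runs, then

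$$K([\alpha]_q\mid w)=O(\log r). \tag{20}$$

We first construct a model of $w$. Start the $I$-orbit of the shortened word at the initial point of the window. Assign to each step $k$ of the window a step $\bar k$ of the corresponding shortened run. A retained step is assigned to itself. A deleted step is assigned to the congruent step in the last retained period. By (17) and nonexpansiveness, each run adds at most $D_1\theta^{r^2-s}+3\cdot4^{-r}$ to the error. Hence

$$\|u^k-\zeta^{\bar k}\|\le r\big(D_1\theta^{r^2-s}+3\cdot4^{-r}\big)\le2^{-r}. \tag{21}$$

Shortening preserves the set of letters of each run. By (16) and (21), this orbit is a model.

Next we compare any two models $(\xi,\zeta)$ and $(\tilde\xi,\tilde\zeta)$ of $w$. Let

$$Y=\mathcal R(A^{\mathrm T})+\operatorname{span}\{a_i:i\in I\}.$$

There is $\gamma>0$ such that

$$\max\Big\{\|Td-d\|,\ \max_{i\in I}|\langle a_i,d\rangle|\Big\}\ge\gamma\|d\|\qquad(d\in Y). \tag{22}$$

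At each step, the difference of the models is multiplied by $T$, by a matrix as in (10), and by $Q_{Z_k}$. These matrices fix $Y^\perp$ pointwise and, by (9), commute with $P_Y$. The differences projected onto $Y$ therefore obey the same recursion, and their norms do not increase. This projection does not change scalar products with $a_i$, $i\in I$.

Let $d$ and $d'$ be the projected differences at the beginning and at the end of $s+1$ consecutive runs. Put $\lambda=\lambda(\gamma/2)$ and suppose that $\|d'\|>\lambda\|d\|$. By Lemma 2.1, all intermediate projected differences are within $\gamma\|d\|/2$ of $d$. We draw three conclusions, using (15) for the last two.

- The first intermediate difference is $Td$, so $\|Td-d\|\le\gamma\|d\|/2$.
- For $i\in I$, $i\le n$, the $i$th component of the difference vanishes at some step. So $|\langle a_i,d\rangle|\le\gamma\|d\|/2$.
- For $i\in I$, $i>n$, both $\zeta^k$ and $\tilde\zeta^k$ always satisfy the $i$th inequality. Thus $\langle a_i,\zeta^k-\tilde\zeta^k\rangle$ is at least $-2^{-r}$ at some step and at most $2^{-r}$ at some step. So $|\langle a_i,d\rangle|\le\gamma\|d\|/2+2^{-r}$.

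By (22), $\|d\|\le2^{1-r}/\gamma$. In all cases, therefore,

$$\|d'\|\le\max\{\lambda\|d\|,\ 2^{1-r}/\gamma\}.$$

Choose a multiple $M$ of $s+1$ with $\lambda^{M/(s+1)}\le1/2$. The initial difference has norm at most $2\rho$, and $q\le r$. So the projected difference is $O(2^{-q})$ at all steps after the first $Mq$ runs.

Let $(k,i)$ be a $q$-hit at such a step. Comparing the model constructed above with the one chosen for $\Gamma$, and using (21), we obtain

$$\big|2^{-r}\Gamma(I,s,\rho,r,w,\bar k,i)-\alpha\big|=O(2^{-q}).$$

Hence $[\alpha]_q$ is determined by $w$, the numbers $r,q,\bar k,i$ and a bounded integer correction. Since $\bar k=O(r^3)$, this proves (20).

By (K3) and (20), such a code satisfies

$$K(w\mid[\alpha]_q)\le K(w)-K([\alpha]_q)+O(\log r). \tag{23}$$

Now let $g$ be a fixed integer, on which implied constants may depend. Cut an $r$-window with at most $r$ runs and code $w$ into $g$ windows with codes $w_1,\dots,w_g$. For $q\le r$, (K2) gives

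$$K(w)\le K([\alpha]_q)+\sum_{\nu=1}^gK(w_\nu\mid[\alpha]_q)+O(\log r). \tag{24}$$

If $g'$ of the pieces are $q$-marked, it follows from (23) that

$$K(w)\le\sum_{\nu=1}^gK(w_\nu)-(g'-1)K([\alpha]_q)+O(\log r). \tag{25}$$

The two remaining steps accumulate this saving over many scales, in the manner of Tao's entropy decrement argument [29].

*Step 5. Long runs are rare.*

We show that for each $\varepsilon\in(0,1)$ there is $\ell$ such that every $\ell$-window of $\ell$ runs has fewer than $\varepsilon\ell$ runs of length at least $\ell^2$.

Choose integers $g\ge4/\varepsilon$ and $\tau\ge2$ with

$$\frac8\tau\le\frac{\delta\varepsilon^2}{40M\log g}. \tag{26}$$

Let $r_0$ be a large power of $g^2$. Put $r_\nu=r_{\nu-1}^{\tau}$ for $1\le\nu\le\tau$, and $\ell=r_\tau$. Suppose that some $\ell$-window of $\ell$ runs violates the assertion. For some $\nu$, at most $\ell/\tau$ of its runs have length in $[r_{\nu-1}^2,r_\nu^2)$. Put $r=r_\nu$.

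For $j=\sqrt r,\ g\sqrt r,\ g^2\sqrt r,\dots,r$, cut the window into $\ell/j$ pieces of $j$ runs. Let $S(j)$ be the sum of the complexities of their $r$-codes. In (18), a run shorter than $r_{\nu-1}^2$ contributes at most $(4/\tau)\log r$ to the last term. Each of the at most $\ell/\tau$ runs of intermediate length contributes at most $4\log r$. Hence

$$S(\sqrt r)\le\ell\Big(\frac8\tau\log r+O(1)\Big). \tag{27}$$

At a scale $j<r$, put $q=\lfloor\varepsilon j/(2M)\rfloor$. By Step 1, a piece which is not $q$-marked has at most $Mq\le\varepsilon j/2$ runs of length at least $\ell^2$. So at least $\varepsilon\ell/(2j)$ pieces are $q$-marked. At the next scale there are $\ell/(gj)\le\varepsilon\ell/(4j)$ pieces. Summing (25) over them gives, for large $r_0$,

$$S(gj)\le S(j)-\frac{\varepsilon\ell}{4j}\,\delta q+O\Big(\frac{\ell\log r}{j}\Big)\le S(j)-\frac{\delta\varepsilon^2}{10M}\,\ell .$$

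There are $\log r/(2\log g)$ such scales. With (27) we obtain

$$0\le\frac{S(r)}{\ell\log r}\le\frac8\tau-\frac{\delta\varepsilon^2}{20M\log g}+O\Big(\frac1{\log r}\Big).$$

For large $r_0$ this contradicts (26), which proves the assertion.

Let $\chi_r(j)$ be the maximum of $K(w)/j$ over the $r$-codes of $r$-windows with $j$ runs. This set of codes is finite, and it is nonempty by Step 2. If $r\ge\ell$ is a square, an $r$-window of $\sqrt r$ runs has at most $\varepsilon\sqrt r+\ell$ runs of length at least $\ell^2$. By (18),

$$\chi_r(\sqrt r)\le O(1)+4\log\ell+4\big(\varepsilon+\ell/\sqrt r\big)\log r .$$

Since $\varepsilon$ is arbitrary,

$$\chi_r(\sqrt r)=o(\log r)\quad\text{as }r\to\infty\text{ through the squares}. \tag{28}$$

*Step 6. The contradiction.*

Put $\delta_1=\delta/(2M)$. The window of Step 2 is $q$-marked for $q=\lfloor(j-1)/M\rfloor$. The left-hand side of (23) is nonnegative, so for large $r$

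$$\chi_r(j)\ge\delta_1\qquad(\sqrt r\le j\le r). \tag{29}$$

Choose a new integer $g\ge4$ with $(n+2)/g\le\delta_1/4$, and let $r$ be a large power of $g^4$. Let $\sqrt r\le j\le r/g^2$, $q=\lfloor j/M\rfloor$ and $X=K([\alpha]_q)$. Then $\delta q\le X\le q+O(1)$.

Cut an $r$-window of $g^2j$ runs into $g$ pieces of $gj$ runs, with codes $w_\nu$. If a piece is $q$-marked, then (23) and its subdivision into $g$ windows of $j$ runs give

$$K(w_\nu\mid[\alpha]_q)\le gj\,\chi_r(j)-X+O(\log r).$$

Otherwise it has no $q$-hit after its first $j$ runs, and (19) gives

$$K(w_\nu\mid[\alpha]_q)\le j\,\chi_r(j)+(n+1)j+O(\log r).$$

Insert these bounds in (24) and divide by $g^2j$. Uniformly in $j$,

$$\begin{aligned}\chi_r(g^2j)&\le\frac X{g^2j}+\max\Big\{\chi_r(j)-\frac X{gj},\ \frac{\chi_r(j)+n+1}g\Big\}+o(1)\\ &\le\max\Big\{\chi_r(j)-\frac{\delta_1}g,\ \frac{\chi_r(j)+n+2}g\Big\}+o(1).\end{aligned}$$

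By (29) and the choice of $g$, the second entry of the last maximum is at most $\chi_r(j)-\delta_1/4$. Thus $\chi_r(g^2j)\le\chi_r(j)-\delta_1/(2g)$ for large $r$. Applying this $\log r/(4\log g)$ times, starting from $j=\sqrt r$, we get

$$\chi_r(\sqrt r)\ge\frac{\delta_1}{8g\log g}\log r .$$

This contradicts (28). ∎

We can now prove the main result.

**Theorem 3.3.** *Assume (2) and (3), and let $C$ be the projection onto a nonempty polyhedron. For each $\rho>0$ there is a relatively closed set $E_\rho\subset(0,\infty)$ of Hausdorff dimension zero with the following property. If $\alpha\in(0,\infty)\setminus E_\rho$ and $\|x^0\|\le\rho$, then the supports of the iterates of Algorithm 1 are eventually periodic, and there is a periodic orbit $z^{k+1}=\Phi_\alpha(z^k)$ such that*

$$\|x^k-z^k\|=O(\theta^k)\quad\text{for some }\theta\in(0,1).$$

*The period is bounded uniformly for $\|x^0\|\le\rho$ and locally uniformly in $\alpha\notin E_\rho$. In particular, for $\alpha>0$ outside the set $E=\bigcup_{\rho\in\mathbb N}E_\rho$, which has Hausdorff dimension zero, the convergence holds for every $x^0\in\mathbb R^n$.*

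*Proof.* Let $I=\{1,\dots,N\}$, so that $C_I=C$. Consider a word $Z_0\cdots Z_{p-1}$, repeated indefinitely, and two of its $p$-periodic $I$-orbits. Their difference has constant norm. By (8), it is unchanged by each of the maps $L$, $C$ and $Q_{Z_k}$. It is therefore a constant vector, whose components in $\bigcup_kZ_k$ vanish. So, on such an orbit, the numbers $|\zeta_i^k|$ with $i\in Z_k$ depend only on the word. We call them its *critical values*. All finite words together have countably many critical values.

Let $\alpha$ be generic and not critical. By Lemma 2.2, all iterates with $\|x^0\|\le\rho$ lie in one ball of integer radius, whatever the threshold. Take $s$ and $\eta$ from Proposition 3.2 for this radius. Decrease $\eta$ so that $\eta<\alpha$ and the interval $(\alpha-\eta,\alpha+\eta)$ contains no critical value of a word of length at most $s$.

Run the algorithm with $\|x^0\|\le\rho$ and any threshold $\alpha'$ in this interval. Choose $k_0$ with $\sum_{k\ge k_0}\|e^k\|\le\eta$. Every finite part of the iteration after $k_0$ is an $(I,\eta)$-segment, so its word is $s$-simple. By (14), the division of $Z_{k_0}Z_{k_0+1}\cdots$ into runs reaches a tail all of whose prefixes are $s$-periodic. Some $p\le s$ is a period of infinitely many of these prefixes, and hence of the tail. The support of $x^{k+1}$ is the complement of $Z_k$, so the supports are eventually periodic.

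Apply Lemma 2.3 to every $p$th iterate in this tail. Together with nonexpansiveness, it gives a $p$-periodic $I$-orbit $(\xi^k,\zeta^k)$ of the tail such that $x^k-\xi^k$ and $u^k-\zeta^k$ decay geometrically. Passing to the limit, we have $|\zeta_i^k|\ge\alpha'$ for $i\notin Z_k$ and $|\zeta^k_i|\le\alpha'$ for $i\in Z_k$. The last inequality is strict, because $\alpha'$ is not a critical value of this word. Thus $\xi^{k+1}=\Phi_{\alpha'}(\xi^k)$, and we take for $(z^k)$ the periodic extension of $(\xi^k)$.

Let $E_\rho$ be the complement in $(0,\infty)$ of the union of all these open intervals. It is relatively closed, and each of its points is nongeneric or critical. By Lemma 3.1 it has Hausdorff dimension zero. ∎

*Remark 2.* The proof uses only that $c\in\mathcal R(A^{\mathrm T})$ and that $e^k$ decays geometrically. With $c=Rb$ and $e^k=0$, it therefore also covers the non-extended iteration $x^{k+1}=H_\alpha(C[Tx^k+Rb])$.

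*Remark 3.* The theorem does not decide whether a given numerical threshold is exceptional. Nor does it assert that the limiting orbit consists of least-squares solutions. For $\mathcal V\ne\emptyset$ and $\alpha\le\alpha_0$, Theorem 2.5 settles both questions.

## 4. Application – the algorithms of Cimmino and Kaczmarz

For Cimmino's method, $T$ is a weighted mean of orthogonal reflections and is therefore symmetric. The energy argument of Goles and Olivos [11] then restricts the possible periods.

**Proposition 4.1.** *Let $T$ be symmetric, let $C$ be the projection onto a product of closed intervals, and let $\alpha>0$. Every periodic orbit of $\Phi_\alpha$ has least period one or two. If $T$ is positive semidefinite, it is a fixed point.*

*Proof.* We have $\Phi_\alpha(x)_i=f_i((Lx)_i)$, with nondecreasing functions $f_i$. Let $\psi(w)=\sum_i\int_0^{w_i}f_i$, and let $\psi^*$ be its convex conjugate. For a periodic orbit put $w^k=Lz^k$. Then $z^{k+1}\in\partial\psi(w^k)$, and the Fenchel–Young inequality gives

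$$\langle w^k,z^{k+1}\rangle=\psi(w^k)+\psi^*(z^{k+1}),\qquad\langle w^k,z^{k-1}\rangle\le\psi(w^k)+\psi^*(z^{k-1}).$$

By symmetry of $T$, the sum of $\langle w^k,z^{k+1}-z^{k-1}\rangle$ over a period is zero. All the inequalities are therefore equalities, and $z^{k-1}\in\partial\psi(w^k)$.

If $f_i$ is continuous at $w_i^k$, this gives $z_i^{k-1}=z_i^{k+1}$. At a discontinuity, the jump interval of $f_i$ is $[0,\alpha]$ or $[-\alpha,0]$, and the value of $f_i$ is its nonzero endpoint. In all cases $z_i^{k-1}$ lies between $0$ and $z_i^{k+1}$. Periodicity forces $z^{k-1}=z^{k+1}$.

Finally, put $d=z^1-z^0$. Monotonicity gives $0\le\langle w^1-w^0,z^2-z^1\rangle=-\langle Td,d\rangle$. If $T$ is positive semidefinite, then $Td=0$. Hence $w^1=w^0$ and $z^2=z^1$. ∎

Consequently, if $\operatorname{rank}A\ge2$ and $\alpha\in(0,\infty)\setminus E$, the extended Cimmino algorithm with box constraining and hard thresholding converges R-linearly, from every starting point, to a fixed point or to a cycle of length two.

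For nonsymmetric $T$ there is no such restriction. We show this by realizing a discontinuous contraction of the interval, of the type studied by Keener [15], inside Kaczmarz's method.

**Example 4.2.** Let $C=\mathrm{Id}$ and

$$A=\begin{pmatrix}1&1&0\\0&1&-1\\1&-1&-1\end{pmatrix},\qquad x^*=(15,12,11)^{\mathrm T},\qquad b=Ax^* .$$

As $A$ is invertible, we may take $U=0$, so that $b^{k+1}=b$. Let $L$ be the Kaczmarz sweep through rows $1,2,3$. The last two rows are orthogonal to each other and to $(2,1,1)$. Therefore

$$Lx=x^*+\frac{d_1-d_2+2d_3}{12}\,(2,1,1)^{\mathrm T},\qquad d=x-x^* .$$

Take $\alpha=10+\vartheta$ with $0<\vartheta<1$. Then $\mathcal V=\{x^*\}\subset\mathrm{Im}(H_\alpha)$. For $\sigma\in[0,1]$ put $u(\sigma)=(11+2\sigma,\,10+\sigma,\,9+\sigma)^{\mathrm T}$. Thresholding keeps its first component, deletes the third, and deletes the second exactly when $\sigma<\vartheta$. Substitution gives $LH_\alpha u(\sigma)=u(f(\sigma))$, where

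$$f(\sigma)=\begin{cases}f_1(\sigma):=(\sigma+5)/6,&\sigma<\vartheta,\\ f_0(\sigma):=\sigma/12,&\sigma\ge\vartheta.\end{cases}$$

Fix $\omega\in(0,1)$. For $t\in[0,1)$ put

$$\epsilon_j(t)=\lfloor t+(j+1)\omega\rfloor-\lfloor t+j\omega\rfloor,\qquad\varphi(t)=\lim_{j\to\infty}f_{\epsilon_0(t)}\circ\dots\circ f_{\epsilon_j(t)}(0).$$

The maps $f_0,f_1$ are increasing contractions, and $f_0([0,1])$ lies strictly to the left of $f_1([0,1])$. The limit is therefore a strictly increasing function of the binary sequence in the lexicographic order.

The partial sums $\lfloor t+j\omega\rfloor$ of this sequence are nondecreasing in $t$, so $\varphi$ is nondecreasing. If $t<\omega$, there is $j$ for which the fractional part $\{(j+1)\omega\}$ is less than $\omega-t$. Then $\lfloor t+j\omega\rfloor<\lfloor\omega+j\omega\rfloor$. It follows that $\varphi(t)<\varphi(\omega)$ if and only if $t<\omega$.

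Choose $\vartheta=\varphi(\omega)$. The digit $1$ has frequency $\omega$ in the corresponding binary sequence. Hence $0<\vartheta<1$, and different values of $\omega$ give different values of $\vartheta$. Moreover, $\epsilon_0(\{t-\omega\})=1$ exactly when $t<\omega$, and $\epsilon_{j+1}(\{t-\omega\})=\epsilon_j(t)$. Thus

$$f(\varphi(t))=\varphi(\{t-\omega\}).$$

Starting from $x^0=H_\alpha u(\varphi(0))$, the algorithm therefore deletes the second component with asymptotic frequency $\omega$.

For $\omega=1/p$, $p\ge2$, we obtain an orbit of least period $p$, while $x^*$ is a fixed point. For irrational $\omega$ the supports are not eventually periodic. Since nonzero components have modulus at least $\alpha$, the iterates then approach no periodic orbit.

So, for a single $3\times3$ system whose exact solution survives thresholding, all periods occur as the threshold varies, and uncountably many thresholds are exceptional. The smallness assumption in Theorem 2.5 cannot be omitted. In Theorem 3.3, periodic orbits cannot be replaced by fixed points, and the exceptional set cannot in general be taken countable.
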